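# Perfect Simulation With Restarts That Share Their Random Bits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** An interruptible perfect simulation algorithm that finishes within $t$ random bits with probability $p$ can be restarted until it succeeds, at an expected cost of $t/p$ bits. This article shows that the runs can share their bits without biasing the output. Fix $b$ and $\delta>0$, and suppose a lower bound $p_0$ on $p$ is known. Using the algorithm as a black box, $b$ independent exact samples can be drawn with $(b+1-p^b+\delta)t+O(\log(2/p_0))$ expected bits and an expected number of runs polynomial in $1/p_0$. The constant $b+1-p^b$ is optimal for black-box methods when the work and $1/p$ are subexponential in $t$. Nearly matching upper and lower bounds are given for the tail of the number of bits when the median is known. When nothing is known about the running time, the number of bits can still be given an exponential tail on the scale of the mean, with work at most a constant times its $(1+\delta)$th power.

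**Keywords:** perfect simulation; interruptible algorithms; restarts; random bits; deterministic amplification

## 1. RESTARTS AND RANDOM BITS

Restarting is the standard way to control the running time of an interruptible perfect simulation algorithm, and each new run is given new random numbers. This article asks how much of that new randomness is needed if the output must remain exact.

Consider an algorithm that reads $T\ge1$ fair bits, with $T<\infty$ almost surely, and outputs $X\sim\pi$ on a measurable space $\Omega$. It is *interruptible* [10] if $X$ is independent of $T$. Rejection sampling with a fixed number of bits per proposal is the basic example. Such an algorithm can be cut off after $t$ bits and started again. If $p=\mathbf P(T\le t)$, then allotting $t$ new bits to each run costs $t/p$ bits per sample on average.

Luby, Sinclair, and Zuckerman [16] showed that a fixed cutoff minimizes the expected time when the law of $T$ is known. They also gave a schedule that is within a logarithmic factor of optimal when it is not (see also [3, 19]). Huber [13] studied the tail of the running time, measured by the number of uniforms consumed. The chance of exceeding $k\mathbf E[T]$ can be made $O(e^{-ck})$ when the mean is known. For unknown mean he obtained $O(e^{-ck^\beta})$ with $\beta=\ln2/\ln3$, and indicated how to reach any $\beta<1$. In all of these schemes the runs are independent, so the randomness consumed and the work done are the same quantity.

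The two quantities separate once runs share bits. For an algorithm that only has to find a correct answer, this is the subject of deterministic amplification [2, 6, 7, 14]. If $p\ge1/2$, a walk on an expander reduces the failure probability to $2^{-k}$ using $t+O(k)$ bits. But the first success among dependent runs is in general biased, so these methods do not give perfect samples.

The known routes to exactness need more than a black box. The entropy-efficient samplers of [8, 15] need the target probabilities. The hashing method of Bellare, Goldreich, and Petrank [4] uses an NP oracle to certify that no cell overflows. The corrections in [9, 12] compute the bias of an approximate sampler in a rarely taken exponential-time branch, and give up interruptibility.

Here the algorithm is accessed only through a *wrapper*, which runs it on strings of the wrapper's choosing. Let $R$ be the number of fair bits the wrapper draws, and let the *work* $W$ be the total length of the strings it submits. Precise definitions are in Section 2.

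The first result determines the leading term of $\mathbf E[R]$. However small $p$ is, one sample costs at most about two runs' worth of bits, and $b$ samples cost at most about $b+1$.

**Theorem 1.1.** *Fix an integer $b\ge1$.*

*(a) Fix $\delta>0$. For every $t$ and $p_0\in(0,1]$ there is an interruptible wrapper with the following property. On every interruptible algorithm with $p=\mathbf P(T\le t)\ge p_0$, it outputs $b$ independent samples from $\pi$, with*

$$\mathbf E[R]\le(b+1-p^b+\delta)\,t+O(\log(2/p_0))\quad\text{and}\quad \mathbf E[W]\le t\,(2/p_0)^{O(1)}. \tag{1.1}$$

*The implied constants depend only on $b$ and $\delta$.*

*(b) Let $t\to\infty$, and let $p=p(t)\in(0,1]$ be a multiple of $2^{-t}$ with $\log(1/p)=o(t)$. Suppose a wrapper, interruptible or not, outputs $b$ independent samples from $\pi$ with $\mathbf E[W]\le2^{o(t)}$ on every interruptible algorithm with $\mathbf P(T\le t)\ge p$. Then on some such algorithm with $\mathbf P(T\le t)=p$,*

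$$\mathbf E[R]\ge(b+1-p^b-o(1))\,t. \tag{1.2}$$

The next result concerns the tail for one sample. Let $\mathcal C_t$ be the class of interruptible algorithms with $\mathbf P(T\le t)\ge1/2$. Say that a wrapper has *work scale* $K$ if $\mathbf E[W^n]\le n!\,(Kt)^n$ for all $n\ge1$ and all algorithms in $\mathcal C_t$. These are the moments of an exponential random variable of mean $Kt$.

**Theorem 1.2.** *There are absolute constants $c>0$ and $K_0$ such that the following hold.*

*(a) If $K_0\le K\le2^t$, there is an interruptible wrapper of work scale $K$, perfect on $\mathcal C_t$, such that on every algorithm in $\mathcal C_t$,*

$$(\forall k\ge0)\quad\mathbf P(R>kt)\le K^{-c\lfloor k/4\rfloor}. \tag{1.3}$$

*(b) For every wrapper of work scale $K$ that is perfect on $\mathcal C_t$, interruptible or not, and every integer $1\le k\le2^{t/2-2}$, some algorithm in $\mathcal C_t$ has*

$$\mathbf P(R>kt)\ge\tfrac14(4K)^{-4k}. \tag{1.4}$$

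So in this range the best exponential rate is of order $(\log K)/t$ per bit. Independent restarts give order $1/t$, and expander walks, which are not exact, give order $1$. The gain of $\log K$ is enough to remove the loss for unknown mean in [13], when cost is counted in random bits.

**Theorem 1.3.** *For every $\delta>0$ there are constants $\gamma,c,C>0$ and a single interruptible wrapper, taking no input, that is perfect on every interruptible algorithm and always satisfies $W\le CR^{1+\delta}$. For every positive integer $m$ with $\mathbf P(T\le m)\ge m^{-\gamma}/2$, and in particular for the median,*

$$(\forall k\ge0)\quad\mathbf P(R>km)\le2e^{-ck}. \tag{1.5}$$

*If $\mathbf E[T]<\infty$, then $\mathbf P(R>k\mathbf E[T])\le2e^{-ck/2}$.*

These results save randomness, and they pay for it with extra computation.

As an application, the usual way to draw an exactly uniform $n$-bit prime uses order $n^2$ bits. Fouque and Tibouchi [11] reduce this unconditionally to $O(n\log n)$ bits, with output within an inverse polynomial of uniform. Theorem 1.1 gives an exactly uniform prime in expected polynomial time from $(2+\delta)n+O(\log n)$ expected bits.

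The next section gives the definitions and a simple way to share bits exactly. Section 3 refines it to prove Theorems 1.1(a) and 1.2(a). Section 4 treats unknown running time and proves Theorem 1.3. Section 5 proves the lower bounds. Section 6 shows that Coupling From the Past has an analogue of Theorem 1.3, but none of Theorem 1.1(a) or 1.2(a).

## 2. INTERRUPTIBLE PERFECT SAMPLING WITH DEPENDENT RUNS

For $x\in\{0,1\}^t$, let **TIMED_ALG**$(x)$ run the given algorithm with $x$ as its random bits. It returns the output if the algorithm halts without asking for more bits, and returns $\perp$ otherwise. If $x$ is uniform and $p=\mathbf P(T\le t)$, interruptibility gives

$$\mathbf P(\textbf{TIMED\_ALG}(x)\in E)=p\,\pi(E)\quad\text{for all measurable }E\subseteq\Omega. \tag{2.1}$$

**Definition.** A *wrapper* is a procedure that draws fair bits and makes adaptive calls to **TIMED_ALG**, on strings of any length. The number of bits drawn is $R$, and the sum of the lengths of the strings in its calls is $W$. A wrapper for $b$ samples is *perfect* on an algorithm if it halts almost surely and its output has law $\pi^b$. It is *interruptible* if its output is also independent of $(R,W)$. Unless stated otherwise, $b=1$.

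**Definition.** A *round* is a procedure of bounded cost that returns either $\perp$ or a point of $\Omega^b$. It is *perfect* if its value has law $\pi^b$ conditioned on not being $\perp$ and on the bits and work it has used.

Suppose independent perfect rounds are carried out in a fixed order until one returns a value, and that this happens almost surely. The result is a perfect and interruptible wrapper. All the upper bounds for interruptible algorithms below have this form.

**Example 1.** *The first success among dependent runs is biased.* Let the algorithm read two bits at a time and output the first pair that is not $11$, so that $\pi$ is uniform on $\{00,01,10\}$. Draw $s_1,s_2\in\{0,1\}^2$, and try the pairwise independent strings $s_1$, $s_2$, $s_1\oplus s_2$ in turn. The first success is $00$ with probability $6/16$, and each of the other values with probability $5/16$.

The remedy is to select each successful run with a weight that meets two requirements.

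1. The weight of a run is a sum of terms, each depending only on a set of runs that is independent of it. By (2.1), this makes the output exact.
2. The weights sum to at most $1$ for every pattern of successes. This makes them probabilities.

The obvious weight, the reciprocal of the number of successes, violates the first requirement. The reciprocal of a count taken in one independent reference set violates the second, since the reference set might miss all the successes. Averaging over many reference sets meets both.

In the following round, $f$ is a uniformly chosen affine function from $\mathbb F_2^d$ to $\{0,1\}$. The average $\mathbf E_f$ is computed by listing all $2^{d+1}$ such functions, and uses no randomness. Let $g(n)$ be the largest power of $2$ that is at most $1/(n+1)$.

**XOR_ROUND**
*Input:* $t,d$  *Output:* $Y$

1) **Draw** $s_0,\dots,s_d$ independently and uniformly from $\{0,1\}^t$
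2) **For** each $v\in\mathbb F_2^d$, **let** $x_v\leftarrow s_0\oplus v_1s_1\oplus\dots\oplus v_ds_d$, $X_v\leftarrow$ **TIMED_ALG**$(x_v)$, $a_v\leftarrow\mathbf 1(X_v\ne\perp)$
3) **For** each affine $f$, **let** $n_f\leftarrow\sum_{u:f(u)=0}a_u$
4) **For** each $v$, **let** $w_v\leftarrow\frac12a_v\,\mathbf E_f[f(v)g(n_f)]$
5) **Let** $Y\leftarrow X_v$ with probability $w_v$, and $Y\leftarrow\perp$ with the remaining probability

**Lemma 2.1.** *__XOR_ROUND__ is a perfect round that makes $2^d$ calls and draws $(d+1)t+2d+3$ bits. If $p\,2^{d-1}\ge1$, it returns a sample with probability at least $1/8$.*

*Proof.* First fix the $a_v$, and let $n=\sum_va_v$. The values $f(u)$ are pairwise independent fair bits. Hence $Z=n_f+1\ge1$ has mean $\mu=n/2+1$ and variance $n/4$. The identity

$$\frac1Z=\frac1\mu-\frac{Z-\mu}{\mu^2}+\frac{(Z-\mu)^2}{\mu^2Z}$$

gives $(n+1)\mathbf E_f[1/Z]\le(n+1)/\mu+n(n+1)/(n+2)^2\le3$. Therefore

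$$\sum_vw_v\le\frac12\mathbf E_f\left[\frac{n-n_f}{n_f+1}\right]=\frac12\big((n+1)\mathbf E_f[1/Z]-1\big)\le1. \tag{2.2}$$

Each $w_v$ is a multiple of $2^{-(2d+3)}$, so line 5) can be done with exactly $2d+3$ bits.

Now fix $f$ and $v$ with $f(v)=1$, and let the $s_i$ be random. The zero set of $f$ is either empty or an affine hyperplane that misses $v$. So $(1,v)$ is not in the span of $\{(1,u):f(u)=0\}$, and $x_v$ is uniform and independent of $n_f$. By (2.1),

$$\mathbf P(Y\in E)=\pi(E)\cdot\frac p2\sum_v\mathbf E_f\big[f(v)\,\mathbf E[g(n_f)]\big], \tag{2.3}$$

where the inner expectation is over the $s_i$. The cost is constant, so the round is perfect.

When $f(v)=1$, the mean of $n_f$ is at most $p2^{d-1}$. Jensen's inequality then gives $\mathbf E[g(n_f)]\ge1/[2(p2^{d-1}+1)]$. So (2.3) with $E=\Omega$ is at least $p2^{d-1}/[4(p2^{d-1}+1)]\ge1/8$. ∎

**Remark.** Take $d=\lceil\log_2(1/p_0)\rceil+1$ and repeat until success. This uses $O(1/p_0)$ expected calls, as independent restarts do, but only $O(t\log(2/p_0))$ expected bits.

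## 3. LINE METHOD FOR INTERRUPTIBLE PERFECT SAMPLING

To go further, the reference sets must be determined by fewer bits. In this section they are lines in a space of matrices. The strings on one line are determined by little more than $t$ bits, which accounts for the extra $1$ in $b+1$.

Fix integers $b,\ell\ge1$, and let $d=(b+1)\ell+1$. Given $t$, $p_0\in(0,1]$ and $\epsilon\in(0,1/2]$, set

$$\eta=\frac{\epsilon p_0}{4b},\qquad\Lambda=\log_2\frac2{\epsilon p_0}.$$

Let $q=2^\beta$ be the least power of $2$ with

$$q\ge16b^2\eta^{-b-2}/\epsilon. \tag{3.1}$$

Then $\beta=O(\Lambda)$. Throughout this section implied constants depend only on $b$ and $\ell$. Let $\mathbb F$ be the field with $q$ elements, each encoded by $\beta$ bits, and let $r=\lceil t/(\ell\beta)\rceil$.

The shared randomness is a uniform matrix $S\in\mathbb F^{r\times d}$. Runs are indexed by $V=\mathbb F^{d\times\ell}$. For $v\in V$, let $x_v$ be the first $t$ bits of the encoding of $Sv$, and set

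$$X_v=\textbf{TIMED\_ALG}(x_v),\qquad a_v=\mathbf 1(X_v\ne\perp),\qquad\alpha=\frac1{|V|}\sum_{v\in V}a_v.$$

A *line* is a triple $L=(v_0,u,z)$ in $\mathcal L=V\times\mathbb F^d\times\mathbb F^\ell$. Its success fraction is

$$Y_L=\frac1q\sum_{\lambda\in\mathbb F}a_{v_0+\lambda uz^{\mathsf T}}.$$

Write $\mathbf E_L$ for the average over $\mathcal L$. The first lemma is the standard sampling property of lines with directions in a small-bias set (compare [5]).

**Lemma 3.1.** *For every $a\in\{0,1\}^V$, $\mathbf E_L[Y_L]=\alpha$ and $\mathbf E_L[(Y_L-\alpha)^2]\le2\alpha(1-\alpha)/q$.*

*Proof.* The first claim holds because $v_0$ is uniform. For the second, let $\chi$ be a nontrivial additive character of $\mathbb F$, and expand

$$a_v=\sum_{A\in V}\hat a(A)\,\chi(\operatorname{tr}A^{\mathsf T}v).$$

Averaging over $\lambda$ removes exactly the terms with $u^{\mathsf T}Az\ne0$. Parseval's identity in $v_0$ then gives

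$$\mathbf E_L[(Y_L-\alpha)^2]=\sum_{A\ne0}|\hat a(A)|^2\,\mathbf P(u^{\mathsf T}Az=0).$$

For $A\ne0$, the chance that $Az=0$ is at most $1/q$. Given $Az\neq0$, the chance that $u^{\mathsf T}Az=0$ is $1/q$. Finally, $\sum_{A\ne0}|\hat a(A)|^2=\alpha(1-\alpha)$. ∎

For $y\in[0,1]$ define

$$\psi(y)=\left(\frac{1+\eta}{y+\eta}\right)^b-1,\qquad h(y)=\frac1q\big\lfloor q(1-\epsilon/4)\psi(y)\big\rfloor. \tag{3.2}$$

The function $\psi$ is nonnegative and convex. It is a smoothed version of $y^{-b}-1$.

**Lemma 3.2.** *For every $a\in\{0,1\}^V$, $\alpha^b\,\mathbf E_L[h(Y_L)]\le1-\alpha^b$.*

*Proof.* Since $(1+\eta)^b\le2$, (3.1) gives $\psi''\le4b^2\eta^{-b-2}\le q\epsilon/4$ on $[0,1]$. By Taylor's theorem and Lemma 3.1,

$$\mathbf E_L[\psi(Y_L)]\le\psi(\alpha)+(\epsilon/4)\,\alpha(1-\alpha).$$

Because $\alpha(1+\eta)\le\alpha+\eta$, it holds that $\alpha^b\psi(\alpha)\le1-\alpha^b$. Also $1-\alpha\le1-\alpha^b$. Hence $\alpha^b\mathbf E_L[\psi(Y_L)]\le(1+\epsilon/4)(1-\alpha^b)$. Multiplying by $1-\epsilon/4$ finishes the proof. ∎

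View a tuple $\mathbf v=(v_1,\dots,v_b)\in V^b$ as a $d\times b\ell$ matrix. Write $a_{\mathbf v}=a_{v_1}\cdots a_{v_b}$ and $X_{\mathbf v}=(X_{v_1},\dots,X_{v_b})$. Say that $\mathbf v$ *avoids* $L=(v_0,u,z)$ if the $d\times d$ matrix $[\mathbf v\,|\,v_0\,|\,u]$ is invertible. Define the nonnegative integers

$$m_{\mathbf v}=a_{\mathbf v}\sum_{L:\ \mathbf v\text{ avoids }L}q\,h(Y_L). \tag{3.3}$$

A *ticket* is a pair $(\mathbf v,j)$ with $\mathbf v\in V^b$ and $1\le j\le q|\mathcal L|$. The number of tickets is $D=|V|^bq|\mathcal L|$, a power of $2$. Call the ticket *ready* if $\mathbf v$ has rank $b\ell$ and $a_{\mathbf v}=1$.

At least $(1-\alpha^b)D$ tickets are not ready, while Lemma 3.2 gives

$$\sum_{\mathbf v}m_{\mathbf v}\le\alpha^bD\,\mathbf E_L[h(Y_L)]\le(1-\alpha^b)D.$$

So the tickets that are not ready can be dealt out in lexicographic order, $m_{\mathbf v}$ of them to each tuple $\mathbf v$, possibly with some left over.

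**LINE_ROUND**
*Input:* $t,p_0,\epsilon$  *Output:* $Y$

1) **Draw** a uniform ticket $(\mathbf v^\circ,j)$
2) **If** $\mathbf v^\circ$ has rank $b\ell$
3) &emsp; **Draw** only $S\mathbf v^\circ$, and **compute** $X_{\mathbf v^\circ}$
4) &emsp; **If** $a_{\mathbf v^\circ}=1$, **output** $Y\leftarrow X_{\mathbf v^\circ}$ and **stop**
5) **Draw** the rest of $S$, and **compute** the remaining $X_v$
6) **Compute** the $m_{\mathbf v}$, and **deal** out the tickets that are not ready
7) **If** $(\mathbf v^\circ,j)$ was dealt to a tuple $\mathbf v$, **output** $Y\leftarrow X_{\mathbf v}$
8) **Else output** $Y\leftarrow\perp$

To draw $S$ in two parts, complete $\mathbf v^\circ$ to an invertible matrix $[\mathbf v^\circ\,|\,M]$ by a fixed rule. Draw $S\mathbf v^\circ$ uniformly in line 3), and $SM$ uniformly in line 5). The resulting $S$ is uniform and independent of the ticket, so the analysis may treat it as drawn in advance.

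**Lemma 3.3.** *There is a constant $C=C(b,\ell)\ge1$ such that the following hold on every interruptible algorithm, where $p=\mathbf P(T\le t)$.*

1. *__LINE_ROUND__ is a perfect round.*
2. *It draws at most $(b+1+1/\ell)t+C\Lambda$ bits and makes at most $2^{C\Lambda}$ calls.*
3. *With probability at least $p^b-\epsilon$ it stops in line 4), having drawn at most $bt+C\Lambda$ bits.*
4. *If $p\ge p_0$, it returns $\perp$ with probability at most $\epsilon$.*

*Proof.* The ticket takes $\log_2D=O(\beta)$ bits. Since $r\beta\le t/\ell+\beta$, the matrix $S\mathbf v^\circ$ takes at most $bt+b\ell\beta$ bits, and all of $S$ takes at most $(b+1+1/\ell)t+d\beta$ bits. The number of calls is $b$ if the round stops in line 4), and $|V|=q^{d\ell}$ otherwise. This proves the cost bounds. It also shows that the cost depends only on whether the round stops in line 4).

Let $\rho_1$ be the chance that a uniform $\mathbf v$ has rank $b\ell$. Let $\rho_2$ be the chance that a uniform $\mathbf v$ avoids a uniform line, which is the chance that a uniform $d\times d$ matrix is invertible. Then

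$$\rho_1\ge\rho_2\ge1-\sum_{i\ge1}q^{-i}\ge1-\epsilon/8.$$

Let $E\subseteq\Omega^b$ be measurable. If $\mathbf v$ has rank $b\ell$, then $S\mathbf v$ is uniform, so $x_{v_1},\dots,x_{v_b}$ are independent and uniform. By (2.1),

$$\mathbf P(\text{stop in line 4)},\ Y\in E)=\rho_1p^b\,\pi^b(E). \tag{3.4}$$

This proves the third claim.

Given $S$, line 7) selects the tuple $\mathbf v$ with probability $m_{\mathbf v}/D$. If $\mathbf v$ avoids $L$, then $S[\mathbf v\,|\,v_0\,|\,u]$ is uniform. The strings on $L$ are functions of $Sv_0$ and $Su$, so $S\mathbf v$ is uniform and independent of $Y_L$. By (3.3) and (2.1),

$$\mathbf P(\text{stop in line 7)},\ Y\in E)=p^b\,\pi^b(E)\cdot\frac1{|V|^b|\mathcal L|}\sum_{(\mathbf v,L):\ \mathbf v\text{ avoids }L}\mathbf E[h(Y_L)], \tag{3.5}$$

where the expectation is over $S$. Both (3.4) and (3.5) are constant multiples of $\pi^b(E)$, so the round is perfect.

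Finally, suppose $p\ge p_0$. For each line in the sum (3.5), the matrix $[v_0\,|\,u]$ has rank $\ell+1$. So every point $v_0+\lambda uz^{\mathsf T}$ has rank $\ell$, every string on the line is uniform, and $\mathbf E[Y_L]=p$. By Jensen's inequality,

$$\mathbf E[h(Y_L)]\ge(1-\epsilon/4)\psi(p)-1/q.$$

Adding (3.4) and (3.5) with $E=\Omega^b$, the chance of returning a value is at least

$$\rho_2\big[(1-\epsilon/4)\,p^b(1+\psi(p))-1/q\big].$$

Here $p^b(1+\psi(p))\ge(p/(p+\eta))^b\ge1-b\eta/p\ge1-\epsilon/4$, and $1/q\le\epsilon/16$. So the chance is at least $(1-\epsilon/8)(1-9\epsilon/16)\ge1-\epsilon$. ∎

**Remark.** Rounding $\epsilon$ and $p_0$ down to powers of $2$ changes only the constants. The computation outside the calls then takes $t\,2^{O(\Lambda)}$ operations per round, which is the same form of bound as for the work. It can be padded so that its duration depends only on whether the round stops in line 4).

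*Proof of Theorem 1.1(a).* Repeat **LINE_ROUND** until it returns a value. By Lemma 3.3, the expected number of bits in one round is at most

$$bt+(1+1/\ell)(1-p^b+\epsilon)t+C\Lambda\le(b+1-p^b+\epsilon+2/\ell)t+C\Lambda.$$

By Wald's identity, $\mathbf E[R]$ is at most this quantity divided by $1-\epsilon$, and $\mathbf E[W]\le2t\,2^{C\Lambda}$. Taking $\ell$ large and $\epsilon$ small in terms of $b$ and $\delta$ gives (1.1). ∎

*Proof of Theorem 1.2(a).* Take $b=\ell=1$ and $C=C(1,1)$. Set $c=1/(2C)$, $K_0=2^{4C+2}$, $p_0=1/2$, and $\epsilon=K^{-c}\le1/2$. Then

$$C\Lambda=2C+\tfrac12\log_2K\le\log_2K-1\le t.$$

So a round draws at most $4t$ bits and makes at most $K/2$ calls.

The number $J$ of rounds up to the first success is geometric with parameter at least $1-\epsilon\ge1/2$. Hence $\mathbf E[J^n]\le\mathbf E[J(J+1)\cdots(J+n-1)]\le n!\,2^n$. Since $W\le KtJ/2$, the work scale is $K$. Also $\mathbf P(R>kt)\le\mathbf P(J>\lfloor k/4\rfloor)\le\epsilon^{\lfloor k/4\rfloor}$. ∎

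**Example 2.** *Uniform primes.* Let the algorithm read $t=n-1$ bits, put a $1$ in front, test the result with the deterministic primality test of [1], and repeat until a prime is found. It is interruptible, and Chebyshev's estimates allow $p_0=c/n$ for an absolute constant $c>0$. For fixed $b$ and $\delta$, Theorem 1.1(a) produces $b$ independent, exactly uniform $n$-bit primes in expected polynomial time from $(b+1+\delta)n+O(\log n)$ expected bits. Lemma 2.1 produces one such prime with $O(n)$ expected primality tests and $O(n\log n)$ expected bits.

## 4. SHARING BITS WITH UNKNOWN RUNNING TIME

With a budget of $2^i$ bits and no knowledge of $T$, there are about $i$ dyadic cutoffs to try. Splitting the budget evenly gives each cutoff only a $1/i$ share. For independent runs this costs a factor of $i$ in the exponent of the failure probability. But one **LINE_ROUND** can be made to fail with probability $2^{-\gamma i}$, for a small amount of extra work, and this restores the lost factor.

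In this section $b=\ell=1$, $C=C(1,1)$, and $\gamma=\min\{1,\delta/(2C)\}$. The following algorithm stops as soon as any round returns a value.

**SHARED_DOUBLING**
*Output:* the first value other than $\perp$

1) **For** $i=1,2,3,\dots$
2) &emsp; **Let** $\epsilon_i\leftarrow2^{-\gamma i-1}$
3) &emsp; **Run** **LINE_ROUND**$(i,\epsilon_i,\epsilon_i)$ a total of $\lceil2^i/i\rceil$ times
4) &emsp; **For** each integer $j$ with $i\le2^j\le2^i$
5) &emsp;&emsp; **Run** **LINE_ROUND**$(2^j,\epsilon_i,\epsilon_i)$ a total of $\lceil2^{i-j}/i\rceil$ times

**Lemma 4.1.** *Let $C_1=12(3+5C)$. On every interruptible algorithm, __SHARED_DOUBLING__ is perfect and interruptible, and $W\le12\cdot2^{3C}(2R)^{1+\delta}$. If $m$ is a positive integer with $\mathbf P(T\le m)\ge m^{-\gamma}/2$, then*

$$(\forall k\ge0)\quad\mathbf P(R>km)\le2\cdot2^{-\gamma k/(4C_1)}. \tag{4.1}$$

*Proof.* Call the $i$th pass through the outer loop stage $i$. In this stage $\Lambda=2\gamma i+3\le5i$, and every cutoff $t$ is at least $i$. By Lemma 3.3, a round with cutoff $t$ draws at most $(3+5C)t$ bits and makes at most $2^{3C+\delta i}$ calls.

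The cutoffs in line 3) sum to a number between $2^i$ and $2\cdot2^i$. There are at most $i+1$ values of $j$, so the cutoffs in line 5) sum to at most

$$\sum_j(2^i/i+2^j)\le4\cdot2^i.$$

Hence stages $1$ through $i$ together draw at most $C_12^i$ bits, and do at most $12\cdot2^{3C}2^{(1+\delta)i}$ work. A failed round draws at least $t$ bits, so an execution that stops in stage $i$ has $R\ge2^{i-1}$. This gives the bound on $W$.

Suppose $2^i\ge m$. A round of stage $i$ with cutoff $t\ge m$ has $\mathbf P(T\le t)\ge m^{-\gamma}/2\ge\epsilon_i$, so it fails with probability at most $2^{-\gamma i}$. If $m\le i$, all the rounds in line 3) fail with probability at most $2^{-\gamma2^i}$. If $m>i$, some $j$ in line 4) has $m\le2^j<2m$, and all of its rounds fail with probability at most $2^{-\gamma2^{i-j}}$. In both cases

$$\mathbf P(R>C_12^i)\le2^{-\gamma2^i/(2m)}. \tag{4.2}$$

For $k\ge2C_1$, choose $i$ with $C_12^i\le km<C_12^{i+1}$. Then $i\ge1$ and $2^i>km/(2C_1)\ge m$, so (4.2) gives (4.1). For $k<2C_1$ the right side of (4.1) exceeds $1$.

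Since $T$ is almost surely finite, some $m$ satisfies the hypothesis. So the wrapper halts almost surely. It consists of independent perfect rounds in a fixed order, so it is perfect and interruptible. ∎

Theorem 1.3 follows. For its last statement take $m=\lfloor2\mathbf E[T]\rfloor$, which has $\mathbf P(T\le m)\ge1/2$ by Markov's inequality.

## 5. LOWER BOUNDS

The hard instances are plain rejection samplers. Let $N=2^t$. For nonempty $G\subseteq\{0,1\}^t$, let **ALG**$_G$ read $t$ bits at a time and output the first string that lies in $G$. This algorithm is interruptible, its output is uniform on $G$, and $\mathbf P(T\le t)=|G|/N$. Write $\mathbf P_G$ and $\mathbf E_G$ for probability and expectation when the wrapper is run on **ALG**$_G$.

A call on a string $x$ tests at most $|x|/t$ strings for membership in $G$. So if $Q$ is the number of distinct strings tested, then $Q\le W/t$. Once the wrapper's random bits are fixed, its execution is unchanged when $G$ is replaced by any set that agrees with $G$ on the strings tested.

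**Lemma 5.1.** *Let $|G|=pN$, and suppose a wrapper for $b$ samples is perfect on __ALG__$_H$ for every $H\supseteq G$. Let $B\ge0$ be an integer and $Q_0>0$. If $\theta=Q_02^B/(p^bN^{b+1})<1$, then*

$$\mathbf P_G(R\le B,\ Q\le Q_0)\le p^b(1-\theta)^{-b}. \tag{5.1}$$

*Proof.* Fix $y\in G^b$. Let $\mathcal S$ be the set of $B$-bit strings on which the wrapper, run on **ALG**$_G$, outputs $y$ with $R\le B$ and $Q\le Q_0$. Exactness gives $|\mathcal S|2^{-B}\le(pN)^{-b}$. So these executions together test at most $Q_0|\mathcal S|\le\theta N$ strings.

Form $H$ by adding to $G$ every string that none of them tests. Then $|H|\ge(1-\theta)N$, and every execution in $\mathcal S$ still outputs $y$ on **ALG**$_H$. Exactness on $H$ gives

$$|\mathcal S|2^{-B}\le((1-\theta)N)^{-b}.$$

Summing over the $(pN)^b$ choices of $y$ proves (5.1). ∎

In other words, until it has drawn nearly $(b+1)t$ bits, a wrapper does essentially no better than making $b$ independent runs and hoping that all succeed.

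*Proof of Theorem 1.1(b).* Take any $G$ with $|G|=pN$. Let $Q_0=\mathbf E_G[W]+1$, so that $\mathbf P_G(Q>Q_0)\le1/t$ by Markov's inequality. Set

$$B_0=\lfloor b\log_2|G|-\log_2t\rfloor,\qquad B_1=\lfloor(b+1)t-\log_2(tQ_0/p^b)\rfloor.$$

The hypotheses give $B_0=(b-o(1))t$ and $B_1=(b+1-o(1))t$.

At most $2^{B_0}$ outputs can be reached with $B_0$ bits, and each has probability $|G|^{-b}$. So $\mathbf P_G(R\le B_0)\le1/t$. Lemma 5.1 applies to $B_1$ with $\theta\le1/t$, and gives

$$\mathbf P_G(R\le B_1)\le p^b(1-1/t)^{-b}+1/t=p^b+o(1).$$

Therefore

$$\mathbf E_G[R]\ge B_0\mathbf P_G(R>B_0)+(B_1-B_0)\mathbf P_G(R>B_1)\ge(b+1-p^b-o(1))t.$$

∎

The bound on the tail needs a different argument. The $n$th difference of $1/|G|$ with respect to adding strings to $G$ is nonzero, but it is too small to come from executions that use few bits. The long executions must account for it, and only those that test all $n$ added strings can contribute. This last fact is the usual link between decision trees and polynomial degree [17].

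**Lemma 5.2.** *Let $M=N/2$, and let $n\ge1$ and $B\ge0$ be integers with*

$$3n\le M,\qquad B\le(n+1)(t-1)-\log_2n!-1.$$

*Suppose a wrapper for one sample is perfect on __ALG__$_H$ whenever $|H|\ge M$. Then for some such $H$,*

$$\mathbf E_H\left[\binom Qn\mathbf 1(R>B)\right]\ge2^{-n-1}. \tag{5.2}$$

*Proof.* Fix disjoint sets $G$ and $A$ of strings, with $|G|=M$ and $|A|=n$. For a function $f$ on sets, write

$$\Delta f=\sum_{U\subseteq A}(-1)^{|U|}f(G\cup U).$$

For the function $H\mapsto1/|H|$ this equals

$$\kappa=\sum_{i=0}^n\binom ni\frac{(-1)^i}{M+i}=\frac{n!}{M(M+1)\cdots(M+n)}.$$

The assumption on $B$ gives $0<\kappa\le n!/M^{n+1}\le2^{-B-1}$.

For $y\in G$, let $f_y(H)=\mathbf P_H(\text{output }y,\ R>B)$. For $H\supseteq G$, exactness shows that $1/|H|-f_y(H)$ is the probability of output $y$ with $R\le B$. This is an integer multiple of $2^{-B}$. Hence $\Delta f_y\in\kappa+2^{-B}\mathbb Z$, which forces

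$$|\Delta f_y|\ge\kappa. \tag{5.3}$$

Now fix the wrapper's infinite sequence of random bits. Almost surely it halts on all $2^n$ sets $G\cup U$. Group the subsets $U\subseteq A$ according to the execution they produce. A group consists of all $U$ that agree with one given subset on the tested strings of $A$. If some string of $A$ is untested, the signs $(-1)^{|U|}$ in the group sum to zero. So only executions that test all of $A$ contribute to $\Delta f_y$. Summing (5.3) over $y\in G$ gives

$$\binom{M+n}n^{-1}=M\kappa\le\sum_{U\subseteq A}\mathbf P_{G\cup U}(R>B,\ \text{all of }A\text{ is tested}). \tag{5.4}$$

Average (5.4) over a uniformly chosen pair $(G,A)$. To handle the $\binom ni$ terms with $|U|=i$, let $U$ be a uniform $i$-subset of $A$, and put $H=G\cup U$. Given $H$, the set $U$ is a uniform $i$-subset of $H$. The set $A\setminus U$ is an independent uniform $(n-i)$-subset of the complement of $H$, which has $M-i$ elements. The execution on $H$ does not depend on these two choices.

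If that execution tests $Q_1$ strings in $H$ and $Q_0$ strings outside it, the chance that it tests all of $A$ is

$$\frac{\binom{Q_1}i\binom{Q_0}{n-i}}{\binom{M+i}i\binom{M-i}{n-i}}\le\frac{\binom Qn}{\binom{M+i}i\binom{M-i}{n-i}}.$$

Let $\mu$ be the maximum of the left side of (5.2) over $|H|\ge M$. Using

$$\binom{M+n}n\binom ni=\binom{M+i}i\binom{M+n}{n-i},$$

the averaged form of (5.4) yields

$$1\le\mu\sum_{i=0}^n\frac{\binom{M+n}{n-i}}{\binom{M-i}{n-i}}\le\mu\sum_{i=0}^n\left(\frac{M+n}{M-n}\right)^{n-i}\le2^{n+1}\mu,$$

where the last step uses $M\ge3n$. ∎

*Proof of Theorem 1.2(b).* Apply Lemma 5.2 with $n=2k$ and $B=kt$. Since $1\le k\le2^{t/2-2}$, it holds that $t\ge4$, $3n\le M$, and $\log_2n!\le n\log_2n\le k(t-2)$. Thus

$$(n+1)(t-1)-\log_2n!-1\ge kt+t-2\ge B.$$

For the set $H$ given by the lemma, **ALG**$_H$ lies in $\mathcal C_t$. Since $Q\le W/t$,

$$\mathbf E_H\left[\binom Qn^2\right]\le\frac{(2n)!\,K^{2n}}{(n!)^2}\le(2K)^{2n}.$$

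The Cauchy–Schwarz inequality applied to (5.2) gives $\mathbf P_H(R>kt)\ge4^{-n-1}(2K)^{-2n}$, which is (1.4). ∎

## 6. COUPLING FROM THE PAST

In [13], the bounds for interruptible algorithms carry over to Coupling From the Past (CFTP) [18] with changed constants. Once bits can be shared, the two protocols behave differently.

Recall that CFTP drives a Markov chain by an update function $\phi$ and independent, identically distributed inputs $U_{-1},U_{-2},\dots$. A coalescence check **CC** examines a block of consecutive inputs. It returns either $\perp$ or a state to which the block maps all of $\Omega$. Running that state forward to time $0$ gives a draw from $\pi$.

Let $\tau$ be the least $s$ for which **CC** succeeds on $U_{-s},\dots,U_{-1}$, and assume $\tau<\infty$ almost surely. Following [13], call **CC** *consistent* if it then also succeeds for every $s\ge\tau$.

The analogue of Theorem 1.3 is easy, because overlapping blocks can be checked without introducing bias.

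**Lemma 6.1.** *Let __CC__ be consistent, and let $m$ be the smallest median of $\tau$. Without knowing $m$, CFTP can be run so that the number $R'$ of inputs drawn satisfies $\mathbf P(R'>km)\le2\cdot2^{-k/4}$ for all $k\ge0$. The total length of the blocks checked is $O(R'\log(2R'))$.*

*Proof.* At stage $i=0,1,\dots$, draw the inputs back to time $-2^i$. For each $j\le i$, cut them into consecutive blocks of length $2^j$ and check every block. Stop at the first success, and run the resulting state forward to time $0$. Stage $i$ checks blocks of total length $(i+1)2^i$, which gives the last claim.

If $2^i\ge m$, take $j$ with $m\le2^j<2m$. The $2^{i-j}$ blocks of this length are independent, and by consistency each succeeds with probability at least $1/2$. So $\mathbf P(R'>2^i)\le2^{-2^i/(2m)}$. For $k\ge2$ choose $i$ with $2^i\le km<2^{i+1}$. For $k<2$ the bound exceeds $1$. ∎

On the other hand, the savings in Theorems 1.1(a) and 1.2(a) are not possible for CFTP in general. A block that fails to coalesce can still leave all of its bits in the output.

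**Lemma 6.2.** *Let $p\in(0,1]$ be a multiple of $2^{-t}$. There is a chain on a countable state space whose updates use $t$ bits each and coalesce in one step with probability $p$, with the following property. Every algorithm that draws $R$ fair bits and outputs an exactly stationary state has $\mathbf E[R]\ge t/p$ and $\mathbf P(R>kt)\ge(1-p)^k$ for all integers $k\ge0$.*

*Proof.* Take $G\subseteq\{0,1\}^t$ with $|G|=p2^t$. The states are the finite sequences $\sigma=(x_1,\dots,x_J)$ of $t$-bit strings with $x_1\in G$ and $x_2,\dots,x_J\notin G$. Let $\phi(\sigma,x)=(x)$ if $x\in G$, and otherwise let $\phi(\sigma,x)$ be $\sigma$ with $x$ appended.

CFTP outputs $(U_{-J},\dots,U_{-1})$, where $J$ is least with $U_{-J}\in G$. So $\pi(\sigma)=2^{-tJ}$, and under $\pi$ the length $J$ is geometric with parameter $p$.

An execution that draws $R$ bits has probability $2^{-R}$. If it outputs $\sigma$, then $2^{-R}\le\pi(\sigma)$. Hence $R\ge tJ$ almost surely, and both bounds follow. ∎

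## 7. THE COST OF EXACTNESS

Interruptibility is usually valued because it protects against an impatient user. The results here give it a second use. The failed runs of an interruptible algorithm need not leave any trace in the output, so nearly all of their randomness can be shared. For fixed $b$ and small $p$, what remains is one run's worth of bits for each sample, plus one more for the whole batch. By Theorem 1.1(b), giving up interruptibility of the wrapper does not remove that last cost.

The lower bounds concern black-box wrappers that know a lower bound on $p$ but not its exact value. They do not restrict methods that use the structure of a particular problem, such as the primes.

Two quantitative questions remain open. The constants in the exponents of (1.3) and (1.4) do not match. Also, the exponent of $1/p_0$ in the work of the line method grows as $\delta\to0$, and the best tradeoff between extra bits and extra calls is not determined here. For the same reason the line method is mainly of theoretical interest. **XOR_ROUND** is the variant that keeps the number of runs of the same order as ordinary restarting.
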